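# Crossing Systems and Matching Theorems for Triangulations in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We extend the matching theorems for planar triangulations to point sets in general position in $\mathbb R^d$. The simplices of a triangulation $T$ can be matched to distinct simplices of a triangulation $T'$, so that partners have the same dimension and intersecting relative interiors, if and only if every simplex of $T$ with at most $\lceil d/2\rceil$ vertices belongs to $T'$. For arbitrary $T$ and $T'$ we bound the number of unmatched simplices, and the bound is attained in every dimension. For two triangulations in $\mathbb R^3$ with the same vertices, matched tetrahedra can be made to overlap and share an edge, with at most one unmatched tetrahedron of $T$ for each edge of $T$ missing from $T'$. The main tool is a quadratic identity in characteristic two that uses only two parity properties of crossings. It therefore also gives a matching theorem for curved $k$-dimensional simplices in $\mathbb R^{2k}$ under an even-crossing hypothesis.

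## 1 Introduction

Two triangulations of a planar point set can be paired off edge by edge, and also triangle by triangle, so that partners have a common interior point. This was proved by Cheng and Xu [CX95] and independently by Aichholzer, Aurenhammer, Rote and Taschwer (see the joint paper [AAC+96]). Cheng and Xu derive it from a matching theorem for constrained independence systems. They use it to bound the minimum weight of a triangulation from below, and they ask for stronger matching theorems.

The planar proof rests on two facts: every non-crossing set extends to a triangulation, and all triangulations have the same size. Both fail in three dimensions. Schönhardt's polyhedron cannot be triangulated [Sch28], and five points can have triangulations with two and with three tetrahedra.

We show that the matching theorem nevertheless survives. For points in general position in $\mathbb R^d$, distinct simplices with at most $\lceil d/2\rceil$ vertices have disjoint relative interiors. Such a simplex can therefore be matched only to itself. Our main result is that *this is the only obstruction*. If a triangulation contains the small simplices of a non-crossing complex, then the whole complex can be matched into it, whether or not the complex extends to a triangulation. If some small simplices are missing, each costs a bounded number of unmatched simplices. In the plane the small simplices are the vertices, and we recover the edge and triangle matchings above.

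The missing extension property is replaced by an algebraic inequality. For embedded complexes, this inequality is a form of the hard Lefschetz theorem for spheres [Adi18, PP20]. We give a short direct proof, based on the characteristic two method of Papadakis and Petrotou, that needs only parities of crossings. For $k$-dimensional simplices in $\mathbb R^{2k}$, this proof gives two further results. The simplices may be curved, provided that disjoint simplices of the same complex cross an even number of times. Moreover, the matching is witnessed by an explicit matrix of full row rank, which strengthens the planar edge matching theorem as well.

In Section 2, we define crossing systems and prove two matching theorems for them. In Section 3.1, we derive the matching theorems for triangulations, including versions in odd dimensions in which partners share vertices. Section 3.2 treats curved simplices, and Section 3.3 gives a lower bound by light simplices. Section 4 discusses related work.

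## 2 Crossing system

Fix $d\ge1$ and a finite set $V$ with $|V|\ge d+2$. Throughout, we put
$$D=d+1,\qquad m=\lfloor D/2\rfloor=\lceil d/2\rceil,\qquad r=\lceil D/2\rceil .$$

A *split of size $t$* is an ordered pair $(\sigma,\tau)$ of disjoint, possibly empty, subsets of $V$ with $|\sigma|+|\tau|=t$. Let $\chi$ be a function from the splits of size $d+2$ to $\mathbb F_2$ with $\chi(\sigma,\tau)=\chi(\tau,\sigma)$. We say that $\sigma$ and $\tau$ *cross* if $\chi(\sigma,\tau)=1$. We call $(V,\chi)$ a *crossing system of dimension $d$* if the following conditions hold.

**Condition(1).** Every $(d+2)$-element subset of $V$ has an odd number of unordered partitions into two sets that cross.

**Condition(2).** There is a function $\psi$ from the splits of size $d+1$ to $\mathbb F_2$, not necessarily symmetric, such that
$$\chi(\sigma,\tau)=\sum_{v\in\sigma\cup\tau}\psi(\sigma-v,\tau-v).$$

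The model is a point set in $\mathbb R^d$, where two sets cross if they form a Radon partition (Lemma 4).

A *complex* $K$ is a nonempty collection of subsets of $V$, called *faces*, that is closed under taking subsets. We write $K_j$ for the set of faces with $j$ elements (so of dimension $j-1$), and $K_{\le j}$ for the complex of faces with at most $j$ elements. A complex is *non-crossing* if no two of its faces cross. Two sets *conflict* if a subset of one crosses a subset of the other.

The role of a base is played by a *$d$-sphere*. By this we mean a $d$-dimensional complex in which the link of every face $\sigma$, including $\sigma=\emptyset$, has the mod 2 homology of a sphere of dimension $d-|\sigma|$. Every triangulation of $S^d$ is a $d$-sphere, and the link of a vertex in a $d$-sphere is a $(d-1)$-sphere.

### 2.1 A quadratic identity

Let $\mathbb F$ be the field of rational functions over $\mathbb F_2$ in indeterminates $a_{sv}$, where $1\le s\le d+2$ and $v\in V\cup\{0\}$. Here $0$ is an extra index not in $V$. In the polynomial ring $\mathbb F[x_v:v\in V]$, put
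$$\lambda_s=\sum_{v\in V}a_{sv}x_v,\qquad x_\sigma=\prod_{v\in\sigma}x_v .$$
We use the following notation.

- For a $(d+2)$-element set $\rho\subseteq V$, $[\rho]$ is the determinant of the columns of $(a_{sv})$ indexed by $\rho$. Their order is irrelevant in characteristic two.
- $X$ is the affine space of all $z\in\mathbb F^V$ with $\lambda_s(z)=a_{s0}$ for every $s$.
- For a monomial $\mu$ of degree at most $r=\lfloor (d+2)/2\rfloor$, $P_\mu\in\mathbb F$ is the coefficient of $\mu^2$ in $\prod_{s=1}^{d+2}(a_{s0}+\lambda_s)$.

**Lemma 1** *Let $\omega(f)=\sum_t c_tf(z_t)$ be a finite linear combination of evaluations at points $z_t\in X$. Then*
$$\sum_{\{\sigma,\tau\}\text{ crossing}}[\sigma\cup\tau]\,\omega(x_\sigma)\,\omega(x_\tau)=\sum_{\deg\mu\le r}P_\mu\,\omega(\mu)^2, \tag{1}$$
*where the left sum is over unordered pairs.*

**Proof** For $z,z'\in X$, consider the sum over ordered splits
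$$b(z,z')=\sum_{(\sigma,\tau)}\chi(\sigma,\tau)\,[\sigma\cup\tau]\,x_\sigma(z)\,x_\tau(z').$$
By condition(2),
$$b(z,z')=\sum_{(\alpha,\beta)}\psi(\alpha,\beta)\,x_\alpha(z)\,x_\beta(z')\sum_{v\notin\alpha\cup\beta}[\alpha\cup\beta\cup\{v\}]\,(z_v+z'_v),$$
where $(\alpha,\beta)$ runs over the splits of size $d+1$. The inner sum is the determinant formed by the columns indexed by $\alpha\cup\beta$ and the column with entries $\lambda_s(z)+\lambda_s(z')=0$. Hence $b(z,z')=0$.

Expand the left side of (1). The terms involving two different indices $t<t'$ add up to $c_tc_{t'}b(z_t,z_{t'})=0$. By condition(1), the remaining terms add up to $\sum_tc_t^2\sum_{|\rho|=d+2}[\rho]\,x_\rho(z_t)$. Since squaring is additive, it suffices to prove that
$$\sum_{|\rho|=d+2}[\rho]\,x_\rho(z)=\sum_\mu P_\mu\,\mu(z)^2\qquad\text{for } z\in X. \tag{2}$$

Work in the commutative ring $\mathbb F[\varepsilon_v:v\in V]/(\varepsilon_v^2:v\in V)$. Put $g_v=1+\varepsilon_v$, so that $g_v^2=1$. Since $z\in X$,
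$$\prod_s\Big(\sum_va_{sv}z_v\varepsilon_v\Big)=\prod_s\Big(a_{s0}+\sum_va_{sv}z_vg_v\Big).$$
Apply the linear functional that sends every squarefree monomial in the $\varepsilon_v$, including $1$, to $1$. The left product gives the left side of (2), because permanents equal determinants in characteristic two. The functional sends $\prod_{v\in\rho}g_v$ to $2^{|\rho|}$, which is zero unless $\rho=\emptyset$. So it retains exactly those terms of the right product in which every $g_v$ occurs an even number of times. They form the right side of (2). □

**Lemma 2** *Let $r\le j\le D$, and let $\omega$ be a linear functional on the polynomials of degree at most $j$. Suppose that*

1. *$\omega((a_{s0}+\lambda_s)f)=0$ for all $s$ and all $f$ of degree less than $j$;*
2. *$\omega(f)=0$ for all $f$ of degree at most $D-j$;*
3. *the sum of $[\sigma\cup\tau]\,\omega(x_\sigma)\omega(x_\tau)$ over the unordered crossing pairs with $|\sigma|,|\tau|\le j$ is zero.*

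*Then $\omega(f)=0$ for all $f$ of degree at most $r$.*

**Proof** The forms $\lambda_s$ are linearly independent, so the polynomials $a_{s0}+\lambda_s$ are part of an affine coordinate system. As $\mathbb F$ is infinite, a polynomial of degree at most $j$ that vanishes on $X$ has the form $\sum_s(a_{s0}+\lambda_s)f_s$ with $\deg f_s<j$. By hypothesis 1, $\omega$ annihilates it. Hence $\omega$ is a finite linear combination of evaluations at points of $X$. Use this combination to extend $\omega$ to all polynomials.

If one set of a crossing pair has more than $j$ elements, the other has at most $D-j$. So the left side of (1) vanishes by hypotheses 2 and 3, and $\sum_\mu P_\mu\,\omega(\mu)^2=0$.

Each $P_\mu$ is a nonempty sum of distinct squarefree monomials $\prod_sa_{s,v(s)}$, and each such monomial determines $\mu$. The squarefree monomials in the $a_{sv}$ are linearly independent over the subfield of squares of $\mathbb F$. Therefore every $\omega(\mu)^2$ is zero. □

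### 2.2 Counting faces

Put $\ell=\lambda_{d+2}/a_{d+2,0}$, and put $\theta_s=\lambda_s+a_{s0}\ell$ for $1\le s\le D$. The coefficients of $\theta_1,\dots,\theta_D$ are algebraically independent, so every minor of their matrix is nonzero.

The *face ring* $\mathbb F[K]$ is the polynomial ring modulo the monomials $x_\sigma$ with $\sigma\notin K$. Let $A_i(K)$ be the part of degree $i$ of $\mathbb F[K]/(\theta_1,\dots,\theta_D)$.

**Theorem 1** *If $K$ is non-crossing and $D/2<j\le D$, then $A_j(K)=\ell^{2j-D}A_{D-j}(K)$.*

**Proof** Write $A_i$ for $A_i(K)$. Since $K$ is non-crossing, hypothesis 3 of Lemma 2 holds whenever $\omega$ vanishes on the $x_\sigma$ with $\sigma\notin K$. We first show that
$$\ell^{j-r}A_r\subseteq\ell^{2j-D}A_{D-j}. \tag{3}$$
Let $\varphi$ be a functional on $A_j$ that vanishes on the right side. For $f$ homogeneous of degree $t\le j$, put $\omega(f)=\varphi(\ell^{j-t}f)$. Hypothesis 1 holds because $a_{s0}\ell+\lambda_s$ is $\theta_s$ or zero. Hypothesis 2 holds by the choice of $\varphi$. Lemma 2 shows that $\varphi$ vanishes on $\ell^{j-r}A_r$, which proves (3).

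It remains to show that $A_{r+1}=\ell A_r$, since this implies $A_j=\ell^{j-r}A_r$. If $D$ is odd, then (3) with $j=r$ gives $A_r=\ell A_{r-1}$, and we multiply by $A_1$.

Suppose that $D=2r$. Let $\varphi$ be a functional on $A_{r+1}$ that vanishes on $\ell A_r$. Then
$$\varphi(\lambda_s\mu)=\sum_{w\in V}a_{sw}\,\varphi(x_w\mu)=0 \tag{4}$$
for all $s\le d+2$ and all monomials $\mu$ of degree $r$. Fix $v\in V$, and let $\partial$ be the derivation $\sum_sa_{s0}\,\partial/\partial a_{sv}$ of $\mathbb F$. Define a linear functional by its values on monomials:
$$\omega(\mu)=\begin{cases}\partial(\varphi(\mu))&\text{if }\deg\mu=r+1,\\ \varphi(x_v\mu)&\text{if }\deg\mu=r,\\ 0&\text{if }\deg\mu<r.\end{cases}$$

Applying $\partial$ to (4) gives $\omega((a_{s0}+\lambda_s)\mu)=0$ when $\deg\mu=r$. When $\deg\mu=r-1$, this expression equals $\varphi(\lambda_sx_v\mu)=0$. In lower degrees it is zero by definition. Also, $\omega$ vanishes in degrees up to $D-(r+1)=r-1$ and on the $x_\sigma$ with $\sigma\notin K$. So Lemma 2 applies with $r+1$ in place of $j$, and $\varphi(x_v\mu)=0$ for all $\mu$ of degree $r$. As $v$ was arbitrary, $\varphi=0$. □

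The next lemma collects standard properties of face rings (compare [Kal91, Lee96]).

**Lemma 3** *Let $K$ and $K'$ be arbitrary complexes, and let $1\le j\le D$.*

1. *The $x_\sigma$ with $\sigma\in K_j$ form a basis of the part of degree $j$ of $\mathbb F[K]/(\theta_1,\dots,\theta_{j-1})$.*
2. *$A_j(K)$ modulo the span of the $x_\sigma$ with $\sigma\in K_j-K'$ is naturally a quotient of $A_j(K')$.*
3. *$|K_j|\le\sum_{i=0}^j\binom{D-i}{j-i}\dim A_i(K)$.*

**Proof** Let $\mu$ be a monomial of degree $j$ with support $\rho$, and suppose that $x_v^2$ divides $\mu$. Then $|\rho|<j$, so some linear combination of $\theta_1,\dots,\theta_{j-1}$ has the form $x_v+\sum_{w\notin\rho}c_wx_w$. Multiplying it by $\mu/x_v$ expresses $\mu$ through monomials with strictly larger supports. Thus, modulo $\theta_1,\dots,\theta_{j-1}$, every monomial of degree $j$ is a combination of squarefree monomials whose supports contain its own. This proves part 2 and the spanning assertion of part 1.

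For $\sigma\in K_j$, the equations $\theta_1=\dots=\theta_{j-1}=0$ have a solution with support exactly $\sigma$. Evaluation there is well defined on the quotient in part 1. It is nonzero on $x_\sigma$ and zero on every other squarefree monomial of degree $j$. This proves independence.

Finally, that quotient is generated, over the polynomials in $\theta_j,\dots,\theta_D$, by lifts of bases of the spaces $A_i(K)$. There are $\binom{D-i}{j-i}$ monomials of degree $j-i$ in these $D-j+1$ forms. This proves part 3. □

We use one classical fact. It combines Reisner's theorem, the Kind–Kleinschmidt criterion and the Dehn–Sommerville equations (see [Sta96, Chapters II and III]).

**Fact.** If $B$ is a $d$-sphere and $h_i=\dim A_i(B)$, then $h_i=h_{D-i}$ and $|B_j|=\sum_{i=0}^j\binom{D-i}{j-i}h_i$. □

For complexes $K$ and $B$, put $\delta_i=|K_i-B|$ and
$$e_j(K,B)=\sum_{i=0}^j\binom{D-i}{j-i}\,\delta_{\min(i,D-i)}. \tag{5}$$
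Note that $\delta_0=0$ and that no $\delta_i$ with $i>m$ occurs. In particular, $e_j(K,B)=0$ whenever $K_{\le m}\subseteq B$.

**Theorem 2** *If $K$ is non-crossing and $B$ is a $d$-sphere, then $|K_j|\le|B_j|+e_j(K,B)$ for $1\le j\le D$.*

**Proof** By Lemma 3(2), $\dim A_i(K)\le h_i+\delta_i$. For $i>D/2$, Theorem 1 gives
$$\dim A_i(K)\le\dim A_{D-i}(K)\le h_{D-i}+\delta_{D-i}=h_i+\delta_{D-i}.$$
Substitute these bounds into Lemma 3(3) and use the Fact. □

### 2.3 Two matching theorems

**Theorem 3** *Let $1\le j\le D$. Let $K$ be non-crossing, and let $B$ be a $d$-sphere such that $B_{\le j}$ is non-crossing. Then there is a matching between $K_j$ and $B_j$ in which partners are equal or conflict, and which leaves at most $e_j(K,B)$ members of $K_j$ unmatched.*

**Proof** For $F\subseteq K_j$, let $N(F)$ be the set of members of $B_j$ that equal, or conflict with, a member of $F$. Let $K'$ consist of all subsets of the members of $F\cup(B_j-N(F))$.

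Since $K$ and $B_{\le j}$ are non-crossing, a crossing in $K'$ would be a conflict between a member of $F$ and a member of $B_j-N(F)$. So $K'$ is non-crossing. Also $K'-B\subseteq K-B$. By Theorem 2,
$$|F|+|B_j|-|N(F)|=|K'_j|\le|B_j|+e_j(K,B).$$
Hence $|N(F)|\ge|F|-e_j(K,B)$, and the deficiency form of Hall's theorem gives the matching. □

In the middle dimension, Hall's condition can be strengthened to linear independence.

**Theorem 4** *Let $d=2k$. Let $K$ be non-crossing, and let $B$ be a $d$-sphere such that $B_{\le k+1}$ is non-crossing and $K_{\le k}\subseteq B$. Let $M$ be the matrix with rows $\sigma\in K_{k+1}-B$ and columns $\tau\in B_{k+1}-K$, whose entry is $[\sigma\cup\tau]$ if $\sigma$ and $\tau$ cross and $0$ otherwise. Then the rows of $M$ are linearly independent.*

**Proof** Let $t$ be the number of rows. Put $U=K\cup B_{\le k+1}$ and $W=A_{k+1}(U)/\ell A_k(U)$. By Lemma 3(2) and Theorem 1 for $B_{\le k+1}$, the $t$ monomials $x_\sigma$ indexed by the rows span $W$.

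By Lemma 3(2), $\dim A_i(U)\le h_i$ for $i\le k$. Since $|U_{k+1}|=|B_{k+1}|+t$, Lemma 3(3) then gives $\dim A_{k+1}(U)\ge h_{k+1}+t$. As $h_{k+1}=h_k$, we get $\dim W\ge t$. So these $t$ monomials form a basis of $W$.

Suppose that $\sum_\sigma c_\sigma M_{\sigma\tau}=0$ for all $\tau$. Let $\omega$ be the functional on $W$ with $\omega(x_\sigma)=c_\sigma$. Regard it as a functional on forms of degree $k+1$, and extend it by zero to lower degrees. It satisfies hypotheses 1 and 2 of Lemma 2 with $j=k+1$. Every crossing pair in $U_{k+1}$ consists of a row and a column. So the sum in hypothesis 3 is $\sum_{\sigma,\tau}c_\sigma M_{\sigma\tau}\,\omega(x_\tau)=0$. Since $r=k+1$, Lemma 2 shows that every $c_\sigma$ is zero. □

## 3 Applications in triangulations

Let $p:V\to\mathbb R^{d+1}$ be a map such that any $d+1$ of the vectors $p(v)$ are linearly independent. Let $C(\sigma)$ be the set of combinations of the $p(v)$, $v\in\sigma$, with all coefficients positive, and let $C(\emptyset)=\{0\}$. For a split of size $d+2$, put $\chi(\sigma,\tau)=1$ if and only if $C(\sigma)$ meets $C(\tau)$.

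**Lemma 4** *$(V,\chi)$ is a crossing system. Two distinct sets $\sigma$ and $\tau$ conflict if and only if $C(\sigma)$ meets $C(\tau)$.*

**Proof** Any $d+2$ of the vectors have a unique linear dependence up to scaling, and all its coefficients are nonzero. So exactly one of their unordered partitions crosses. This is condition(1).

Choose a vector $u$ outside the span of any $d$ of the vectors. Put $\psi(\alpha,\beta)=1$ if and only if $u=y-y'$ for some $y\in C(\alpha)$ and $y'\in C(\beta)$. For a split $(\sigma,\tau)$ of size $d+2$, the solutions $c$ of
$$u=\sum_{v\in\sigma}c_vp(v)-\sum_{v\in\tau}c_vp(v)$$
form a line. On this line no coordinate is constant and no two coordinates vanish together. So its non-negative part is empty, a segment with two endpoints, or a ray. It is a ray exactly when $\sigma$ and $\tau$ cross. Its endpoints correspond to the $v$ with $\psi(\sigma-v,\tau-v)=1$. This is condition(2).

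Suppose that $\alpha\subseteq\sigma$ crosses $\beta\subseteq\tau$. The vectors of $\alpha\cup\beta$ span $\mathbb R^{d+1}$. So there is a relation $\sum_{v\in\sigma}c_vp(v)=\sum_{v\in\tau}c'_vp(v)$ with $c_v=1$ on $\sigma-\alpha$ and $c'_v=1$ on $\tau-\beta$. Adding a large multiple of the relation between $\alpha$ and $\beta$ makes all coefficients positive.

Conversely, a common point of $C(\sigma)$ and $C(\tau)$ gives a nonzero dependence whose positive coefficients lie in $\sigma$ and whose negative coefficients lie in $\tau$. A dependence of this kind with minimal support is supported on a minimal dependent set. That set has $d+2$ elements, so we obtain a crossing. □

From now on, $S$ is a set of at least $d+1$ points in $\mathbb R^d$ in *general position*, that is, any $d+1$ of them are affinely independent. We identify a simplex with its vertex set and write $\operatorname{int}\sigma$ for its relative interior. A *geometric complex* on $S$ is a complex of simplices whose relative interiors are pairwise disjoint. It is a *triangulation* of $S$ if it covers the convex hull. We do not require that it use every point.

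Choose an interior point $o$ of the hull such that $S\cup\{o\}$ is in general position. Put $V=S\cup\{\infty\}$, $p(v)=(v,1)$ for $v\in S$, and $p(\infty)=-(o,1)$. For nonempty simplices $\sigma,\tau\subseteq S$, the cones $C(\sigma)$ and $C(\tau)$ meet exactly when $\operatorname{int}\sigma$ meets $\operatorname{int}\tau$. So, by Lemma 4, the geometric complexes are the non-crossing complexes on $S$.

For a triangulation $T$, let $\widehat T$ be the union of $T$ and the cone with apex $\infty$ over its boundary. This is a $d$-sphere. Moreover,
$$C(\gamma)\cap C(\tau)=\emptyset\qquad\text{whenever }\infty\in\gamma\in\widehat T\text{ and }\tau\subseteq S. \tag{6}$$
Indeed, a facet of the hull that contains $\gamma-\infty$ defines a linear function that is non-negative on $C(\tau)$ and negative on $C(\gamma)$. It follows that $\widehat T$ is non-crossing.

### 3.1 Matching theorems for triangulations

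**Theorem 5** *Let $K$ be a geometric complex on $S$, let $T$ be a triangulation of $S$, and let $1\le j\le d+1$. Then there is a matching between $K_j$ and $T_j$ in which partners have intersecting relative interiors, and which leaves at most $e_j(K,T)$ members of $K_j$ unmatched.*

**Proof** Apply Theorem 3 with $B=\widehat T$, and note that $e_j(K,\widehat T)=e_j(K,T)$. By Lemma 4, the cones of partners meet. By (6), no matched face contains $\infty$. □

**Corollary 1** *Let $K$ be a geometric complex on $S$ and $T$ a triangulation of $S$. The following are equivalent.*

1. *There is a dimension-preserving injection from the nonempty simplices of $K$ to those of $T$, such that the relative interior of each simplex meets that of its image.*
2. *Every simplex of $K$ with at most $\lceil d/2\rceil$ vertices belongs to $T$.*

*In particular, if two triangulations have the same simplices with at most $\lceil d/2\rceil$ vertices, then they have such a perfect matching in every dimension.*

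**Proof** If statement 2 holds, then every $e_j(K,T)$ is zero, and Theorem 5 gives statement 1. Conversely, two simplices with at most $m$ vertices each have at most $d+1$ vertices together. They are therefore faces of one simplex, and their relative interiors meet only if they are equal. For the last assertion, there are injections in both directions. □

**Remark.** The perfect matching is of interest for even $d$. For example, it applies to any two triangulations of the vertex set, in general position, of a neighborly polytope of even dimension. For odd $d$, a triangulation is determined by its simplices with at most $m$ vertices [Dey93], so the content lies in the injection and in Theorem 5. □

The bound of Theorem 5 is attained for all $d$ and $j$. Take $d+2$ points with Radon partition $\{\alpha,\beta\}$, where $|\alpha|=m$. The subsets not containing $\beta$ form a triangulation $K$, and the subsets not containing $\alpha$ form a triangulation $T$. Here $\delta_m=1$ and $\delta_i=0$ for $i<m$. Counting faces gives
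$$|K_j|-|T_j|=\binom{D+1-m}{D+1-j}-\binom{m}{D+1-j}=\sum_{i=m}^{D-m}\binom{D-i}{D-j}=e_j(K,T).$$

As an illustration, suppose that $T$ uses all points of $S$ and that $\delta$ edges of $K$ are missing from $T$. Then the numbers of unmatched simplices of $K$ are bounded as follows.

| | triangles | tetrahedra | 4-simplices |
|---|---|---|---|
| $\mathbb R^3$ | $2\delta$ | $\delta$ | |
| $\mathbb R^4$ | $4\delta$ | $5\delta$ | $2\delta$ |

Theorem 4 gives a statement that goes beyond the existence of a matching already in the plane.

**Corollary 2** *Let $d=2k$, and let $T$ and $T'$ be triangulations of $S$ with $T_{\le k}=T'_{\le k}$. Let $Z$ be the $0$–$1$ matrix of crossings between $T_{k+1}-T'$ and $T'_{k+1}-T$, and let $t$ be its order. Replacing each entry $1$ by $[\sigma\cup\tau]$ gives a nonsingular matrix. Consequently, $Z$ has rank at least $t/\binom{2k+2}{k+1}$ over $\mathbb F_2$.*

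**Proof** The matrix is square by Corollary 1. The first assertion follows from Theorem 4 and (6). By Laplace expansion, the matrix of all determinants formed by the columns $\sigma$ followed by the columns $\tau$ has rank at most $\binom{2k+2}{k+1}$. The rank of its entrywise product with $Z$ is at most the product of the two ranks. □

Cheng and Xu also show that matched triangles in the plane can be required to share a vertex [CX95, Theorem 6]. The same holds in odd dimensions.

**Theorem 6** *If $d\ge3$ is odd and the conditions of Corollary 1 hold, then the injection can be chosen so that every simplex shares a vertex with its image.*

**Proof** Vertices are matched to themselves, so fix $j\ge2$. For a vertex $v$ of $K$, project the other vectors along $p(v)$. By Lemma 4, this gives a crossing system of dimension $d-1$ on $V-v$. In it, $\alpha$ crosses $\beta$ exactly when, in the original system, $\alpha\cup\{v\}$ crosses $\beta$ or $\alpha$ crosses $\beta\cup\{v\}$. So the links of $v$ in $K$ and in $\widehat T$ are non-crossing.

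The second link is a $(d-1)$-sphere. It contains all faces of the first link with at most $m-1=\lceil(d-1)/2\rceil$ elements. By Theorem 3, the members of $K_j$ containing $v$ can be matched into the members of $\widehat T_j$ containing $v$, so that partners are equal or conflict. By Lemma 4 and (6), these partners lie in $T$.

Take the union of these matchings over all $v$, with multiplicities. Every member of $K_j$ has degree exactly $j$, and every member of $T_j$ has degree at most $j$. Hall's condition follows. □

For tetrahedra in $\mathbb R^3$ we can do better. We need a spherical substitute for the angle count in [CX95].

**Lemma 5** *Consider $n\ge3$ vectors in $\mathbb R^3$, any three of which are linearly independent. Let $Y$ be a set of triples such that $C(\sigma)\cap C(\tau)=\emptyset$ whenever two distinct triples $\sigma,\tau\in Y$ have a common element. Then $|Y|\le2n-4$.*

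**Proof** Suppose first that all the cones are pairwise disjoint. Then the sides of the corresponding spherical triangles form a plane graph, and each side lies in at most two triangles. So $3|Y|\le2(3n-6)$.

Otherwise, choose a vector $u$ that lies in two of the cones and is not spanned by two of the given vectors. For $v\in\sigma\in Y$ and $\eta\in\{1,-1\}$, say that $\sigma$ *claims* $(v,\eta)$ if the coordinates of $\eta u$ in the basis $\sigma$ are positive at both elements of $\sigma-v$. In that case $p(v)+\epsilon\eta u\in C(\sigma)$ for all small $\epsilon>0$. So each of the $2n$ pairs is claimed at most once.

Every triple claims a pair, because two of the three coordinates of $u$ have the same sign. The two triples whose cones contain $u$ claim three pairs each. Hence $|Y|+4\le2n$. □

**Theorem 7** *Let $T$ and $T'$ be triangulations of $S\subset\mathbb R^3$ with the same vertices, and let $\delta$ be the number of edges of $T$ that are not in $T'$. Then all but at most $\delta$ tetrahedra of $T$ can be matched to distinct tetrahedra of $T'$, so that partners have intersecting interiors and a common edge.*

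**Proof** Put $B=\widehat{T'}$. For $F\subseteq T_4$, let $N(F)$ be the set of tetrahedra of $T'$ that overlap some member of $F$ and share an edge with it. Put $H=F\cup(B_4-N(F))$. By Lemma 4, (6) and the definition of $N(F)$, distinct members of $H$ with a common edge have disjoint cones.

Let $v$ be a vertex of $B$. Let $n_v$ be its degree in $B$, and let $\delta(v)$ be the number of edges of $T-T'$ at $v$. Project the members of $H$ containing $v$ along $p(v)$. If two projected cones meet, then the original cones meet, as one sees by adding large multiples of $p(v)$. So Lemma 5 applies, and $v$ lies in at most $2(n_v+\delta(v))-4$ members of $H$.

On the other hand, $v$ lies in exactly $2n_v-4$ members of $B_4$. Summing over $v$ gives $4|H|\le4|B_4|+4\delta$. Thus $|N(F)|\ge|F|-\delta$, and Hall's theorem applies. □

### 3.2 Curved simplices

Let $k\ge1$. Draw a $k$-dimensional complex $U$ in $\mathbb R^{2k}$ by a piecewise linear map in general position. Call a subcomplex *even* if any two of its vertex-disjoint $k$-dimensional faces cross an even number of times. Every $k$-dimensional complex that embeds topologically in $\mathbb R^{2k}$ has such an even drawing, obtained by approximating the embedding.

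**Theorem 8** *Let $K$ be an even subcomplex of $U$.*

1. *$|K_{k+1}|\le(k+2)\,|K_k|$.*
2. *Let $B$ be a $2k$-sphere such that $B_{\le k+1}$ is an even subcomplex of $U$ and $K_{\le k}\subseteq B$. Then $K_{k+1}$ can be matched into $B_{k+1}$ so that partners are equal or cross an odd number of times.*

**Proof** Let $V$ contain the vertices of $U$ and have at least $2k+2$ elements. Place $V$ in general position in $\mathbb R^{2k}$, and let $\chi_0$ be the resulting crossing function from Lemma 4.

We use van Kampen's theorem that the crossing parities of two drawings differ by finger moves [vK33] (see also [FKT94]). It gives a symmetric function $\nu$ on the splits of size $2k+1$ such that
$$\chi(\sigma,\tau)=\chi_0(\sigma,\tau)+\sum_{v\in\sigma\cup\tau}\nu(\sigma-v,\tau-v)$$
is the crossing parity in the given drawing whenever $\sigma,\tau\in U_{k+1}$ are disjoint. Use this formula to define $\chi$ on all splits of size $2k+2$.

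Condition(2) is clear. In the sum over the unordered partitions of a $(2k+2)$-element set, each value of $\nu$ occurs twice, once for each side to which $v$ can be added. So condition(1) holds as well. The even subcomplexes are non-crossing in this system, and part 2 follows from Theorem 3.

For part 1, let $R=\mathbb F[K]/(\theta_1,\dots,\theta_k)$. By Lemma 3(1), $\dim R_{k+1}=|K_{k+1}|$ and $\dim R_k\le|K_k|$. By Theorem 1, $R_{k+1}$ is the sum of the $k+2$ spaces $\theta_{k+1}R_k,\dots,\theta_{2k+1}R_k$ and $\ell R_k$. □

### 3.3 Light simplices

Fix $j$ with $m<j\le d+1$, and fix a complex $G$ of simplices of $S$ with at most $m$ vertices. Let $E$ be the set of $j$-element subsets of $S$ all of whose $m$-element subsets lie in $G$. Give each $\sigma\in E$ a non-negative weight $w(\sigma)$. Following [CX95], call $\sigma$ *light* if $w(\sigma)<w(\tau)$ for every other $\tau\in E$ with $\operatorname{int}\sigma\cap\operatorname{int}\tau\ne\emptyset$. Let $L(E)$ be the set of light simplices.

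The planar lower bound is proved by extending $L(E)$ to a triangulation. Corollary 1 makes that step unnecessary.

**Corollary 3** *Every triangulation $T$ of $S$ with $T_{\le m}=G$ satisfies*
$$\sum_{\sigma\in L(E)}w(\sigma)\le\sum_{\tau\in T_j}w(\tau).$$

**Proof** Distinct light simplices have disjoint relative interiors. By Lemma 4, they and their faces form a geometric complex $K$, and $K_{\le m}\subseteq T$. Corollary 1 matches $L(E)$ into $T_j\subseteq E$. By the definition of lightness, no light simplex is heavier than its partner. □

## 4 Conclusion and related work

We have shown that, for points in general position, the matching theorem for triangulations holds in every dimension up to the obstruction formed by the simplices with at most $\lceil d/2\rceil$ vertices. The passage from a cardinality bound to Hall's condition in Theorem 3 is the argument of [CX95, AAC+96]. The work lies in supplying that bound. For the middle-dimensional simplices of cyclic polytopes of even dimension, it was known from Oppermann and Thomas [OT12].

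Theorem 1 belongs to the theory of the hard Lefschetz property for spheres, established by Adiprasito [Adi18] and by Papadakis and Petrotou [PP20] (see also [APP21, KX22]). For piecewise linearly embedded complexes, it can also be deduced from that theory, because such a complex is a subcomplex of a sphere [AP24]. We do not claim this case as new. Likewise, Theorem 8(1) is the Grünbaum–Kalai–Sarkaria inequality, which Adiprasito proved for piecewise linear embeddings. Here it is obtained for all even drawings.

Several ideas in Section 2.1 have predecessors. The use of a quadratic form that is anisotropic over a field of rational functions in characteristic two is due to [PP20]. Karu and Xiao [KX22] write that form as a sum of squares of evaluations, and related sum-of-squares identities appear in [APPS22]. The functionals $\omega$ are variants of the stresses of [Lee96, TWW95], and conditions (1) and (2) abstract van Kampen's obstruction [vK33]. Lemma 1 ties the quadratic form directly to the crossing pairs, with no surrounding sphere. This is what Theorems 4 and 8 use.

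Two questions remain open. We have not shown that partners can share a vertex when $d\ge4$ is even. It is natural to ask whether, under the conditions of Corollary 1, matched $d$-dimensional simplices can always share $\lceil d/2\rceil$ vertices, as they can for triangulations with the same vertices when $d=2$ or $3$. Also, Corollary 3 applies only when the small simplices are prescribed, and we do not know a comparable bound for the unrestricted minimum weight triangulation in $\mathbb R^3$.
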